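\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Sp}{\mathrm{Sp}_{2n}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{A Rosenbrock theorem for real symplectic matrices:\\
structure-preserving assignment of eigenvalues and Krein signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenbrock's theorem lists the similarity classes of the matrices $A+XC^T$ for a controllable pair $(A,X)$. We prove an analogue in the real symplectic group. Let $T$ be a real symplectic $2n\times 2n$ matrix that has eigenvalues on the unit circle, all definite in the sense of Krein, and whose other eigenvalues have geometric multiplicity one. Let $\beta_j$ be the largest total Krein signature of $T$ on $j$ arcs of the circle. If $S$ is real symplectic, $(S,X)$ is controllable and $\rank[\,X\ SX\ \cdots\ S^{j-1}X\,]\ge n+\beta_j$ for all $j$, then some $S+XC^T$ is symplectically similar to $T$. For a nonempty open set of matrices $S$, depending on $T$, these inequalities are also necessary. They therefore decide exactly which controllability indices guarantee that $T$ can be reached. A sufficient condition of the same form is proved for orthogonal sums of palindromic companion matrices. The results carry over to symplectic pencils with nonsingular coefficients and to Hamiltonian systems.
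\end{abstract}

\section{Introduction}\label{sec:intro}

Updates of the form $A+XC^T$ are a standard tool for relocating eigenvalues in deflation, inverse eigenvalue problems and feedback design. When the columns of $X$ are eigenvectors of $A$, their effect is described by the theorems of Brauer and Rado, see \cite{perfect}. In feedback design, however, $X$ is fixed by the actuators. What can be achieved then depends on the numbers
\[
\rho_j(A,X):=\rank[\,X\ \ AX\ \ \cdots\ \ A^{j-1}X\,],\qquad j\ge1,
\]
which increase strictly until they become constant. The pair $(A,X)$ is \emph{controllable} if their final value is the size of $A$. In this case $\rho_j=\sum_i\min(j,\kappa_i)$ for a unique unordered list of positive integers $\kappa_i$, the \emph{controllability indices}. The following classical result is found in \cite{rosenbrock}, where the inequalities are written in terms of the $\kappa_i$.

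\begin{theorem}[Rosenbrock]\label{thm:rosenbrock}
Let $(A,X)$ be real and controllable. Let $T$ be a real matrix of the same size as $A$ whose invariant polynomials have the degrees $d_1,d_2,\ldots$ Then $A+XC^T$ is similar to $T$ for some real $C$ if and only if $\rho_j(A,X)\ge\sum_i\min(j,d_i)$ for all $j\ge1$.
\end{theorem}

We look for a counterpart of this theorem in the group $\Sp$ of real \emph{symplectic} matrices, defined by
\[
S^TJS=J,\qquad J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
We call $T\in\Sp$ \emph{assignable} to $(S,X)$ if $S+XC^T=gTg^{-1}$ for some real $C$ and some $g\in\Sp$.

Symplectic similarity has more invariants than the Jordan form. They come from the Hermitian \emph{Krein form} $[x,y]:=\imath\,x^HJy$. A unimodular eigenvalue is \emph{definite}, with sign $+$ or $-$, if this form is positive or negative definite on its generalized eigenspace. Conjugate eigenvalues have opposite signs, so $\pm1$ is never definite. We call $T\in\Sp$ \emph{tame} if all its unimodular eigenvalues are definite and all its other eigenvalues have geometric multiplicity one. Every symplectic matrix with simple eigenvalues is tame. By the theorem of Krein, Gelfand and Lidskii, so is every strongly stable one, and the order of the signs tells the connected components of the strongly stable matrices apart \cite{ys}. This leads to the following question:
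\begin{itemize}
\item[] \emph{Let $T\in\Sp$ be tame. Which controllability indices of a pair $(S,X)$ with $S\in\Sp$ guarantee that $T$, with its eigenvalues and its signs, is assignable to $(S,X)$?}
\end{itemize}

Our starting point is the work of Saltenberger \cite{salt}. He determined the complex symplectic updates $S+XC^T$ that move one pair of eigenvalues when $X$ consists of two corresponding eigenvectors. The Jordan structure after a generic symplectic update of low rank is described in \cite{mmrr,mehl}. For prescribed $X$, the problem amounts to symmetric output feedback for a Hamiltonian system (see Section~\ref{sec:pencils}). Helmke, Rosenthal and Wang \cite{hrw} showed that, over $\CC$, a generic system with $m$ inputs admits almost every admissible spectrum if and only if $m(m+1)/2\ge n$. They point out that the real problem has further obstructions, such as those found for symmetric systems in \cite{mahony}. We know of no earlier result that relates controllability indices to the attainable signs.

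For tame $T$, the \emph{signature} of a subset of the unit circle is the number of positive minus the number of negative eigenvalues in it, counted with multiplicity. Let $\beta_j(T)$ be the largest signature of a union of at most $j$ disjoint arcs whose endpoints are not eigenvalues. If $T$ has at least one unimodular eigenvalue, the answer to the question is
\begin{equation}\label{equ:main}
\rho_j(S,X)\ \ge\ n+\beta_j(T)\qquad\text{for all } j\ge1 .
\end{equation}
This is Theorem~\ref{thm:main}. It makes no genericity assumption on the controllable pair $(S,X)$. For a target with simple eigenvalues the conditions of Theorem~\ref{thm:rosenbrock} are void, so \eqref{equ:main} is then due entirely to the structure.

In Section~\ref{sec:interpolation} we restate assignability as an interpolation problem. In Section~\ref{sec:companion} we solve this problem for all data close to certain very degenerate data. In Section~\ref{sec:lagrangian} we determine degenerate data that can be approached from a given pair. Linearizing at a degenerate object and then rescaling is an idea from Wang's theorem on unstructured output feedback \cite{wang,rsw}. Section~\ref{sec:assignment} contains the main results, and Section~\ref{sec:pencils} treats pencils and Hamiltonian matrices.

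\subsection{Notation}

We write $\MM_{p\times q}(\KK)$ for the $p\times q$ matrices over $\KK=\RR$ or $\CC$, and $x_+:=\max(x,0)$. For a vector space $V$, the $V$-valued polynomials of degree less than $t$ form the space $V[z]_{<t}$. The symplectic form is $\omega(x,y):=x^TJy$, and $\perp$ always refers to $\omega$. A subspace $\Lambda$ is \emph{isotropic} if $\Lambda\subseteq\Lambda^\perp$ and \emph{Lagrangian} if $\Lambda=\Lambda^\perp$.

``Generic'' means outside a proper algebraic subset. The Lagrangian subspaces of $\CC^{2n}$ form an irreducible variety in which the real ones are Zariski dense. Those that contain a given line have codimension $n$. Hence a generic Lagrangian subspace meets a given subspace of dimension at most $n$ trivially.

For partitions $a=(a_i)$ and $b=(b_i)$ of $n$ we write $b\preceq a$ if $\sum_i\min(j,b_i)\ge\sum_i\min(j,a_i)$ for all $j$. This is the usual dominance order. It holds if and only if $a$ arises from $b$ by repeatedly replacing two parts $p\ge q\ge1$ with $p+1$ and $q-1$.

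\section{Symplectic modification as an interpolation problem}\label{sec:interpolation}

Let $S\in\Sp$ and let $X\in\MM_{2n\times m}(\RR)$ have rank $m$. Put $\mathcal X:=\range(X)$ and $r:=2n-m$. For $r=0$ every $T$ is assignable, so we assume $r\ge1$. Each $M\in\Sp$ satisfies $\range(M-I)^\perp=\ker(M-I)$. Taking $M=\hat SS^{-1}$, we see that $\hat S\in\Sp$ has the form $S+XC^T$ if and only if it agrees with $S$ on $W:=S^{-1}\mathcal X^\perp$. If the columns of $F$ are a basis of $W$ and $G:=SF$, this condition reads
\begin{equation}\label{equ:interpolation}
\hat SF=G .
\end{equation}
The pair $(F,G)$ belongs to
\[
\mathcal M_r:=\{(F,G)\in\MM_{2n\times r}(\RR)^2:\ \rank F=\rank G=r,\ F^TJF=G^TJG\}.
\]
This is a smooth manifold, since $G\mapsto G^TJG$ is a submersion into the skew-symmetric matrices wherever $G$ has rank $r$.

Fix $T\in\Sp$. We call a pair in $\mathcal M_r$ \emph{robust} for $T$ if \eqref{equ:interpolation} has a solution symplectically similar to $T$ for every pair in some neighbourhood of it in $\mathcal M_r$. The robust pairs form an open set, which is invariant under
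\begin{equation}\label{equ:orbit}
(F,G)\mapsto(gFH,\,gGH),\qquad g\in\Sp,\quad H\in\MM_{r\times r}(\RR)\text{ nonsingular}.
\end{equation}
Thus \emph{a pair is robust as soon as the closure of its orbit contains a robust pair.} Moreover, \emph{deleting the same column from both matrices preserves robustness.} Indeed, let $x$ and $y$ be the deleted columns and let $(F',G')$ be close to the shortened pair. The linear system $G'^TJy'=F'^TJx$ has full row rank, so it has a solution $y'$ close to $y$. Appending $x$ and $y'$ gives a pair in $\mathcal M_r$ close to the original one.

\subsection{The pencil $G-zF$}

We use Kronecker's canonical form \cite[Ch.\,XII]{gantmacher} in the following version. For any linear maps $F,G:\KK^r\to V$ there are decompositions
\begin{equation}\label{equ:kronecker}
\KK^r\cong W_0\oplus\bigoplus_i\KK[z]_{<b_i-1},\qquad V\cong V_0\oplus\bigoplus_i\KK[z]_{<b_i},\qquad b_i\ge1,
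\end{equation}
respected by $F$ and $G$. On the $i$th summand, $F$ is the inclusion and $G$ is multiplication by $z$. The map $G-\mu F:W_0\to V_0$ is onto for almost all $\mu$. We call the $b_i$ the \emph{chain lengths} and write $x^{(i)}(z)$ for the $i$th component of $x\in V$. The pencil is \emph{pure} if $W_0$ and $V_0$ are zero. Equivalently, every nontrivial complex linear combination of $F$ and $G$ is injective.

If $V$ is a complex symplectic space, let
\[
\NN_t:=\{\xi\in V[z]_{<t}:\ \omega(\xi(z),(G-zF)w)=0\text{ for all }w\in\CC^r\}.
\]
Define the \emph{generators} $\xi_i$ by $\omega(\xi_i(z),x)=x^{(i)}(z)$. Then $\xi_i$ has degree $b_i-1$, and the coefficient vectors of all generators together are linearly independent. By \eqref{equ:kronecker}, the $z^l\xi_i$ with $0\le l\le t-b_i$ form a basis of $\NN_t$. Hence
\begin{equation}\label{equ:dimN}
\dim\NN_t=\sum_i(t+1-b_i)_+ .
\end{equation}
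Imposing a further condition $\omega(\xi(z),x)=0$ gives a space of the same kind, namely that of the pencil $[\,G\ \ x\,]-z[\,F\ \ 0\,]$.

Now let $(F,G)$ come from $(S,X)$. A polynomial $\xi=\sum_{l<t}x_lz^l$ lies in $\NN_t$ if and only if $x_l-Sx_{l-1}=Xu_l$ for some $u_0,\ldots,u_t$, where $x_{-1}=x_t=0$. Such $\xi$ correspond bijectively to the solutions of $\sum_lS^{t-l}Xu_l=0$. Therefore
\begin{equation}\label{equ:dimNrho}
\dim\NN_t=(t+1)m-\rho_{t+1}(S,X).
\end{equation}
An eigenvector of $S$ in the complexification of $W$ is orthogonal to all $S^l\mathcal X$. So the pencil is pure whenever $(S,X)$ is controllable.

\section{Companion blocks and shift pairs}\label{sec:companion}

We build target matrices from polynomials by a standard construction, cf.\ \cite{milnor}. Let $p$ be real, monic and \emph{palindromic} of degree $2a\ge2$, that is, $z^{2a}p(1/z)=p(z)$. The space $V_p:=\RR[z,z^{-1}]/(p)$ carries the involution $f^*(z):=f(1/z)$, and any $2a$ consecutive powers of $z$ form a basis of it. Define a linear functional $\lambda$ on $V_p$ by $\lambda(z^l)=0$ for $|l|<a$ and $\lambda(z^a)=1$. Then $\lambda(z^{-a})=-1$, and so $\lambda(f^*)=-\lambda(f)$. For $\delta=\pm1$, the form
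\[
\omega(f,g):=\delta\,\lambda(f^*g)
\]
is thus skew-symmetric. It is nondegenerate because the matrix $[\lambda(z^{i+l-a+1})]_{i,l=0}^{2a-1}$ is anti-triangular with ones on the anti-diagonal. Multiplication by $z$ preserves it. We denote this symplectic map by $C_\delta(p)$. It is similar to the companion matrix of $p$, and $1,z,\ldots,z^{a-1}$ span a Lagrangian subspace.

Let $\zeta=e^{\imath\theta_0}$ be a simple root of $p$. Put $\tilde p:=z^{-a}p$ and consider the real function $\varphi(\theta):=\tilde p(e^{\imath\theta})$. The idempotent $f:=\tilde p/((z-\zeta)\tilde p'(\zeta))$ is an eigenvector for $\zeta$ with $\bar f^*=f$. Hence
\[
[f,f]=\imath\delta\lambda(f)=\frac{\imath\delta}{\zeta\tilde p'(\zeta)}=-\frac{\delta}{\varphi'(\theta_0)} .
\]
Consequently, \emph{if all unimodular roots of $p$ are simple, their signs alternate around the circle, and $\delta$ selects either of the two alternating patterns.}

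Next, let $b$ be a partition of $n$. Arrange a basis of a real Lagrangian subspace in ordered chains of lengths $b_i$. Let the columns of $F$ be the basis vectors that are not last in their chain, and let the columns of $G$ be their successors. We call $(F,G)$ a \emph{shift pair of type $b$}. All shift pairs of one type lie in the same orbit under \eqref{equ:orbit}.

\begin{lemma}\label{lem:robust}
Let $T\in\Sp$ be an orthogonal sum of blocks $C_{\delta_i}(p_i)$ with $\deg p_i=2a_i$. Then every shift pair of type $b\preceq a$ is robust for $T$.
\end{lemma}

\begin{proof}
We begin with $b=a$ and order the blocks so that $a_1\ge a_2\ge\cdots$. Let $v_i$ be the vector $1$ of the $i$th block. The chains $v_i,Tv_i,\ldots,T^{a_i-1}v_i$ span a Lagrangian subspace $\Lambda$ and define a shift pair with $G=TF$. It suffices to show that the map $(g,F')\mapsto(F',gTg^{-1}F')\in\mathcal M_r$ is a submersion at $(I,F)$.

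Let $(\dot F,\dot G)$ be a tangent vector to $\mathcal M_r$ at $(F,G)$. Then $\Delta:=\dot G-T\dot F$ satisfies $\Delta^TJG+G^TJ\Delta=0$. We need a matrix $Y$ with $Y^TJ+JY=0$ and
\begin{equation}\label{equ:linearized}
YG=TYF+\Delta .
\end{equation}
For any choice of the vectors $y_i:=Yv_i$, equation \eqref{equ:linearized} defines $Y$ on $\Lambda$ recursively along the chains. Consider the skew-symmetric form $\psi(x,x'):=\omega(Yx,x')+\omega(x,Yx')$ on $\Lambda$. The condition on $\Delta$ gives $\psi(Gw,Gw')=\psi(Fw,Fw')$. So $\psi(T^lv_i,T^{l'}v_{i'})$ depends only on $i$, $i'$ and $d=l-l'$. Call this number $\psi_{ii'}(d)$. Up to a term independent of the $y$'s, it equals
\[
\omega(T^dy_i,v_{i'})+\omega(T^dv_i,y_{i'}).
\]

For $i<i'$, the component of $y_{i'}$ in the $i$th block affects only $\psi_{ii'}$ (and $\psi_{i'i}$). It is paired with the vectors $T^dv_i$ for $-a_{i'}<d<a_i$, which are linearly independent because $a_{i'}\le a_i$. The component of $y_i$ in the $i$th block affects only $\psi_{ii}$. It is paired with the linearly independent vectors $(T^d-T^{-d})v_i$ for $0<d<a_i$. We can therefore choose the $y_i$ so that $\psi=0$.

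In symplectic coordinates with $\Lambda=\RR^n\times\{0\}$, this says that $Y|_\Lambda=\left[\begin{smallmatrix}A\\Q\end{smallmatrix}\right]$ with $Q=Q^T$. Then $Y=\left[\begin{smallmatrix}A&0\\Q&-A^T\end{smallmatrix}\right]$ has the required properties.

It remains to show that robustness passes from a type with parts $p+1,q-1$ to the type with parts $p,q$, where $p\ge q\ge1$. For $q=1$ we delete one column. For $q\ge2$ we use a known degeneration of Kronecker blocks, cf.\ \cite{pokrzywa}. Let the two chains be $x_1,\ldots,x_{p+1}$ and $x'_1,\ldots,x'_{q-1}$, and replace the column $x_q$ of $G$ with $x_q+\varepsilon x'_{q-1}$. For $\varepsilon\ne0$, the new pair lies in the orbit of the shift pair with the chains
\[
x_1,\ldots,x_{q-1},\ x_q+\varepsilon x'_{q-1}
\qquad\text{and}\qquad
x_2-\varepsilon x'_1,\ldots,x_{q-1}-\varepsilon x'_{q-2},\ x_q,\ldots,x_{p+1}.
\]
Their lengths are $q$ and $p$. For small $\varepsilon$ the new pair is robust by openness.
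\end{proof}

\section{Pencils modulo a generic Lagrangian subspace}\label{sec:lagrangian}

To approach a shift pair we will contract a Lagrangian subspace $\Lambda$. The type of the limit is given by the chain lengths of $G-zF$ modulo $\Lambda$. We now show that a generic Lagrangian subspace gives the result predicted by a dimension count, although it is far from being a generic subspace.

Let $V$ be a complex symplectic space of dimension $2n$, let $F,G:\CC^r\to V$ be arbitrary linear maps, and fix $t\ge1$. We identify $V[z]_{<t}$ with $V^t$ and set
\[
h(\Lambda):=\dim(\NN_t\cap\Lambda^t),\qquad\chi:=\dim\NN_t-nt .
\]
Clearly $h(\Lambda)\ge\chi_+$ for all Lagrangian $\Lambda$, and $h$ takes its minimum at generic $\Lambda$. Let $U:=\range(F)+\range(G)$ and $P:=U^\perp$. Then $P^t\subseteq\NN_t$, and we call
\[
e:=\dim\NN_t-t\dim P=\sum_{b_i\ge2}(t+1-b_i)_+
\]
the \emph{excess} of $\NN_t$.

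\begin{lemma}\label{lem:cut}
Imposing $\omega(\xi(z),x)=0$ for $s$ generic vectors $x\in U$ lowers the excess to $(e-st)_+$. Imposing $\omega(\xi(z),Fw)=0$ for $s$ generic vectors $w$ lowers it to $(e-s(t-1))_+$.
\end{lemma}

\begin{proof}
Appending a column as described after \eqref{equ:dimN} changes neither $U$ nor $\range(F)$. So we may assume $s=1$. Choose every component $x^{(i)}$ with $b_i\ge2$ to be a monomial. Under $\xi\mapsto\omega(\xi(z),x)$, the multiples of $\xi_i$ in $\NN_t$ are mapped onto the span of $(t+1-b_i)_+$ consecutive monomials. These can be placed anywhere among $1,\ldots,z^{t-1}$. By making the ranges disjoint, or letting them cover everything, we obtain the rank $\min(e,t)$. This is the largest possible rank, hence the generic one. For $x=Fw$ the same argument applies with $1,\ldots,z^{t-2}$.
\end{proof}

\subsection{First-order variations}

The next argument is modelled on the Petri map of Brill--Noether theory \cite{acgh}. Fix $\Lambda$ and a Lagrangian complement $\Lambda^c$. A symmetric bilinear form $\sigma$ on $\Lambda$ determines $L:\Lambda\to\Lambda^c$ by $\omega(x,Ly)=\sigma(x,y)$, and $\Lambda_\varepsilon:=(I+\varepsilon L)\Lambda$ is Lagrangian. The number $h(\Lambda_\varepsilon)$ is the dimension of the left kernel of the pairing
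\[
\NN_t\times\Lambda^t\to\CC,\qquad\big((x_j),(y_j)\big)\mapsto\sum_{j=0}^{t-1}\omega(x_j,\,y_j+\varepsilon Ly_j).
\]
At $\varepsilon=0$ the left kernel is $\NN_t\cap\Lambda^t$, and the right kernel $\mathcal D$ has dimension $h(\Lambda)-\chi$. On these two kernels the derivative of the pairing is
\[
B_\sigma\big((x_j),(y_j)\big)=\sum_j\sigma(x_j,y_j).
\]
Taking a Schur complement, we obtain
\begin{equation}\label{equ:drop}
h(\Lambda_\varepsilon)\le h(\Lambda)-\rank B_\sigma\qquad\text{for small }\varepsilon\ne0 .
\end{equation}

\begin{lemma}\label{lem:one}
For every pencil, $\min_\Lambda h(\Lambda)\le\max(\chi,1)$.
\end{lemma}

\begin{proof}
Let $\Lambda$ minimize $h$ and suppose $h(\Lambda)\ge2$. We show that $\mathcal D=0$, which gives $h(\Lambda)=\chi$. Let $(y_j)\in\mathcal D$. By \eqref{equ:drop}, $B_\sigma=0$ for all $\sigma$.

The space $\NN_t\cap\Lambda^t$ arises from $\NN_t$ by imposing orthogonality to $\Lambda$, so it has generators of its own. Let $\xi=\sum_{j=0}^dx_jz^j$ be one of them, of degree $d<t$. Testing with $z^l\xi$ shows that the tensor $\sum_jx_j\otimes y_{j+l}$ is skew-symmetric for $0\le l\le t-1-d$. As $x_0,\ldots,x_d$ are linearly independent, it follows that $y_j=\sum_{i=0}^d\tau_{j,i}x_i$ for all $j<t$, where
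\begin{equation}\label{equ:skew}
\tau_{j+l,i}=-\tau_{i+l,j}\qquad(0\le i,j\le d,\quad 0\le l\le t-1-d).
\end{equation}
If there are two generators of degree less than $t$, each $y_j$ lies in two subspaces with trivial intersection and is zero. If there is only one, then $h(\Lambda)\ge2$ forces $d\le t-2$. For $l\le t-2-d$ and $i<d$, two applications of \eqref{equ:skew} give
\[
\tau_{j+l+1,i}=-\tau_{i+l+1,j}=\tau_{j+l,i+1}.
\]
So $\tau$ is a Hankel matrix. The square submatrices in \eqref{equ:skew} are then both symmetric and skew-symmetric, and $\tau=0$.
\end{proof}

\subsection{The exact value}

\begin{theorem}\label{thm:maxrank}
If the pencil is pure, then $h(\Lambda)=\chi_+$ for generic Lagrangian $\Lambda$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one} we may assume $\chi\le0$, and we must find one $\Lambda$ with $h(\Lambda)=0$. Put $q:=n-\dim P$. Then $\dim U=n+q$ and $0\le e\le qt$.

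Call a $q$-tuple in $U$ \emph{separating} if the only elements of $\NN_t$ orthogonal to it are those of $P^t$. By Lemma~\ref{lem:cut}, generic $q$-tuples are separating. Suppose that a separating tuple is linearly independent modulo $P$ and spans an isotropic space $\Lambda_0$. Then $P$ embeds in $\Lambda_0^\perp/\Lambda_0$ as a subspace of half the dimension. So there is a Lagrangian $\Lambda\supseteq\Lambda_0$ with $\Lambda\cap P=0$, and it has $h(\Lambda)=0$. This settles $q\le1$, where isotropy is automatic.

Now let $q\ge2$, and consider the $2\times2$ matrices
\[
M(w,w'):=\begin{bmatrix}\omega(Fw,Fw')&\omega(Fw,Gw')\\ \omega(Gw,Fw')&\omega(Gw,Gw')\end{bmatrix}.
\]
If $\omega(Fw,Gw)$ vanishes identically, polarization shows that they are all symmetric.

\smallskip
\emph{Case 1: $\omega(Fw,Gw)$ or $\det M(w,w')$ does not vanish identically.} Put $s=1$ if the first function does not vanish identically, and $s=2$ otherwise. For generic $w_1,\ldots,w_s$, the vectors $Fw_i,Gw_i$ span a nondegenerate subspace $V_1$ of dimension $2s$. There are distinct numbers $\mu_i$ such that the vectors $u_i:=(G-\mu_iF)w_i$ span a Lagrangian subspace of $V_1$. For $s=2$, choose $\mu_1$ generically and solve $(-\mu_1,1)M(w_1,w_2)(-\mu_2,1)^T=0$ for $\mu_2$.

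Let $\NN':=\NN_t\cap(V_1^\perp)^t$. This is the space $\NN_t$ of the pencil projected onto $V_1^\perp$ along $V_1$. Since $\omega(\xi,Gw)=z\,\omega(\xi,Fw)$ on $\NN_t$, Lemma~\ref{lem:cut} shows that its excess is $(e-s(t-1))_+$. We claim that some Lagrangian subspace $\Lambda'$ of $V_1^\perp$ satisfies $\dim(\NN'\cap\Lambda'^{\,t})\le s$. If the excess is zero, take $\Lambda'$ with $\Lambda'\cap P=0$, which is possible since $\dim P\le n-s$. Otherwise $\dim\NN'-(n-s)t=\chi+s\le s$, and Lemma~\ref{lem:one} applies.

Set $\Lambda:=\spn(u_i)\oplus\Lambda'$. An element $\xi\in\NN_t\cap\Lambda^t$ is orthogonal to $(G-\mu_iF)w_i$ and to $(G-zF)w_i$, hence to $V_1$. Thus $\NN_t\cap\Lambda^t=\NN'\cap\Lambda'^{\,t}$ and $h(\Lambda)\le s$. The tuples $\eta_i:=(\mu_i^ju_i)_j$ belong to $\mathcal D$, and
\[
B_\sigma(\xi,\eta_i)=\sigma(\xi(\mu_i),u_i).
\]
Here $\xi(\mu_i)\in\Lambda'$, and the functionals $\sigma(\cdot,u_i)$ on $\Lambda'$ can be prescribed freely. Unless it is zero, $\NN_t\cap\Lambda^t$ has a basis that consists of one generator, of two generators, or of $\xi$ and $z\xi$ for a generator $\xi$. Generators have linearly independent values at every point, and the $\mu_i$ are distinct. So in each case some $B_\sigma$ has rank $h(\Lambda)$, and \eqref{equ:drop} gives $h(\Lambda_\varepsilon)=0$.

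\smallskip
\emph{Case 2: all $M(w,w')$ are symmetric and singular.} A linear space of singular symmetric $2\times2$ matrices has dimension at most one. If $M(w,w')$ and $M(v,v')$ are nonzero, so are $M(w,u)$ and $M(v,u)$ for generic $u$, and all four are proportional. The matrices $M(w,w')$ therefore have a common null vector. Exchanging $F$ and $G$ only reverses the polynomials in $\NN_t$, so we may assume $\range(G-\mu F)\subseteq P$ for some $\mu\in\CC$.

Since the pencil is pure, $U=\bigoplus_{i=1}^c\CC[z]_{<b_i}$ with $2\le b_1\le\cdots\le b_c$. The subspace $\range(G-\mu F)$ is the kernel of the evaluation $U\to\CC^c$ at $\mu$. Hence isotropy and independence modulo $P$ of a $q$-tuple depend only on its $c\times q$ matrix of values. Also $c\ge\dim U-\dim P=2q$.

The vectors in $U$ whose first $q$ values vanish form a subspace of dimension $n$. Take a Lagrangian subspace that meets both this subspace and $P$ trivially. Its intersection with $U$ has a basis with a value matrix $\left[\begin{smallmatrix}I_q\\K\end{smallmatrix}\right]$. This basis is isotropic and independent modulo $P$. On the other hand, a generic tuple is separating and, after a change of basis in its span, has a value matrix $\left[\begin{smallmatrix}I_q\\K'\end{smallmatrix}\right]$. Apply to it the automorphism of $U$ given by
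\[
x^{(q+i)}\mapsto x^{(q+i)}+\sum_{l\le q}(K-K')_{il}\,x^{(l)},\qquad i=1,\ldots,c-q .
\]
As $b_l\le b_{q+i}$, this map is well defined and preserves the space of functionals $\sum_ig_i(z)x^{(i)}(z)$ with $\deg g_i\le t-b_i$. The new tuple is therefore still separating. Its value matrix is $\left[\begin{smallmatrix}I_q\\K\end{smallmatrix}\right]$, so the argument at the beginning of the proof applies.
\end{proof}

\section{Assignment of Jordan structures and Krein signs}\label{sec:assignment}

\subsection{Sums of companion blocks}

Let $(S,X)$ be controllable with $k:=m-n\ge1$, and let $(F,G)$ be as in \eqref{equ:interpolation}. Choose a real Lagrangian subspace $\Lambda$ for which the conclusion of Theorem~\ref{thm:maxrank} holds for $t=1,\ldots,2n$. After a symplectic change of coordinates, $\Lambda=\{0\}\times\RR^n$. Partition $F$ and $G$ accordingly into upper blocks $F_1,G_1$ and lower blocks $F_2,G_2$.

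The elements of $\NN_t\cap\Lambda^t$ are the left null vectors of degree less than $t$ of the $n\times r$ pencil $G_1-zF_1$. Let $b_i$ now denote the chain lengths of this pencil. With $j=t+1$, equations \eqref{equ:dimN} and \eqref{equ:dimNrho} give
\[
\sum_i(j-b_i)_+=\big(kj-(\rho_j-n)\big)_+,\qquad j=1,\ldots,2n+1,
\]
where both sides vanish for $j=1$. The values $j=2n$ and $j=2n+1$ show that there are exactly $k$ chains and that $\sum_ib_i=n$. Since $r=n-k$, the pencil $G_1-zF_1$ is pure. Subtracting both sides from $kj$, we obtain
\begin{equation}\label{equ:type}
\sum_i\min(j,b_i)=\min(kj,\ \rho_j-n).
\end{equation}
Now apply \eqref{equ:orbit} with $g=\operatorname{diag}(\varepsilon^{-1}I_n,\varepsilon I_n)$ and $H=\varepsilon I_r$. This keeps $F_1,G_1$ and multiplies $F_2,G_2$ by $\varepsilon^2$. Letting $\varepsilon\to0$, we see that \emph{the closure of the orbit of $(F,G)$ contains a shift pair of the type $b$ given by \eqref{equ:type}.}

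\begin{theorem}\label{thm:blocks}
Let $p_1,\ldots,p_\ell$ be real monic palindromic polynomials of degrees $2a_1,\ldots,2a_\ell\ge2$ with $\sum_ia_i=n$. Let $S\in\Sp$ and a real matrix $X$ satisfy
\begin{equation}\label{equ:blocks}
\rho_j(S,X)\ \ge\ n+\sum_{i=1}^\ell\min(j,a_i)\qquad\text{for all }j\ge1 .
\end{equation}
Then the orthogonal sum of the $C_{\delta_i}(p_i)$ is assignable to $(S,X)$ for all signs $\delta_i$.
\end{theorem}

\begin{proof}
Condition \eqref{equ:blocks} implies controllability and $k\ge\ell$. Thus $\sum_i\min(j,a_i)$ is at most $kj$ and at most $\rho_j-n$, and \eqref{equ:type} gives $b\preceq a$. By Lemma~\ref{lem:robust}, shift pairs of type $b$ are robust for the given sum. Hence so is $(F,G)$.
\end{proof}

\begin{remark}
The $p_i$ may have multiple and common roots. In particular, they may be prescribed as invariant polynomials. For $\ell=1$, condition \eqref{equ:blocks} holds for every controllable pair with $m\ge n+1$. Such a pair therefore admits every real monic palindromic characteristic polynomial. This is reminiscent of Kimura's condition for unstructured output feedback \cite{kimura}.
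\end{remark}

\subsection{Alternating sequences of signs}

Let $T$ be tame with $u\ge1$ eigenvalues on the upper half of the unit circle, counted with multiplicity. Their signs, read counterclockwise, form the \emph{sign word} of $T$. A \emph{run} is a maximal block of equal consecutive signs. Remove one letter from each run. The removed letters form an alternating subword, whose length we call $a_1$. Repeating this with the remaining word, we split the sign word into alternating subwords of lengths $a_1\ge a_2\ge\cdots\ge a_\ell$. The following identity is in the spirit of Greene's theorem on monotone subsequences \cite{greene}.

\begin{lemma}\label{lem:words}
We have $\beta_j(T)=\sum_i\min(j,a_i)$ for all $j\ge1$.
\end{lemma}

\begin{proof}
The signs on the whole circle form a cyclic word, which consists of the sign word followed by its negated reversal. It has $a_1$ runs of each sign. The $i$th subword and its mirror image alternate around the circle and contain $a_i$ plus signs. They contribute at most $\min(j,a_i)$ to the signature of $j$ arcs. This proves ``$\le$''.

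Call an interval of the cyclic word \emph{full} if it begins and ends with a complete run of plus signs. Any system of disjoint intervals can be made to consist of full ones without lowering its total signature or increasing the number of intervals. To do so, drop minus signs at the ends, extend over adjacent plus signs, merge intervals that meet, and discard those of nonpositive signature. Full intervals do not split multiple eigenvalues, so $\beta_j$ can be computed from the word.

Let $\beta'_j$ belong to the word that remains after the first removal. By induction it suffices to show $\beta_j\ge\beta'_j+\min(j,a_1)$. Take an optimal system of $j'\le j$ full intervals for the remaining word. Restore the removed letters and extend each interval to the smallest full interval that contains it. The intervals stay disjoint. Each contains one more run of plus signs than of minus signs, so the total signature becomes $\beta'_j+j'$.

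As long as there are fewer than $\min(j,a_1)$ intervals, either some run of plus signs is uncovered or some interval contains a run of minus signs. Adding the former, or cutting out the latter, gives one more interval and raises the signature by at least one.
\end{proof}

On the generalized eigenspace of a definite eigenvalue, $T$ is unitary for a definite form and hence scalar. On the remaining part, the stable and unstable subspaces are complementary Lagrangian subspaces. So $T$ is symplectically similar to an orthogonal sum of plane rotations and a block $\operatorname{diag}(A,A^{-T})$, where $A$ is stable and nonderogatory. It follows that a tame matrix is determined up to symplectic similarity by its characteristic polynomial and its signs.

Let $p_i$ have as roots the eigenvalues in the $i$th alternating subword and their conjugates. Include in $p_1$ also all eigenvalues off the circle, with their multiplicities, so that $\deg p_1=2(a_1+n-u)$. The unimodular roots of each $p_i$ are simple. By Section~\ref{sec:companion}, we can choose the $\delta_i$ so that the orthogonal sum of the $C_{\delta_i}(p_i)$ is tame and has the signs of $T$. It is then symplectically similar to $T$.

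Suppose that $(S,X)$ is controllable and satisfies \eqref{equ:main}. For $j\le a_1$, condition \eqref{equ:blocks} for these polynomials is \eqref{equ:main}, by Lemma~\ref{lem:words}. For $j>a_1$ it reads $\rho_j\ge\min(n+u+j-a_1,\,2n)$. This holds because $\rho_{a_1}\ge n+u$ and the $\rho_j$ increase strictly up to $2n$. By Theorem~\ref{thm:blocks}, \emph{$T$ is assignable to $(S,X)$.}

\subsection{Necessity of the inequalities}

We keep the assumptions on $T$. Let $f(z)=\sum_{|l|\le j}c_lz^l$ be real on the unit circle. For $S\in\Sp$ consider the Hermitian form
\[
Q_{f,S}(x):=[x,f(S)x]=c_0[x,x]+2\operatorname{Re}\sum_{l=1}^jc_l[x,S^lx].
\]
If $\hat S=S+XC^T$ is symplectic, then $\hat S^lx=S^lx$ for $0\le l\le j$ and all $x$ in
\[
\bigcap_{l=0}^{j-1}S^{-l}W=(S^{-1}\mathcal X+\cdots+S^{-j}\mathcal X)^\perp .
\]
So $Q_{f,\hat S}$ and $Q_{f,S}$ agree on a complex subspace of dimension $2n-\rho_j$. Write $i_+$ for the number of positive squares of a Hermitian form. If $Q_{f,S}$ is positive definite and $T$ is assignable to $(S,X)$, we conclude that
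\begin{equation}\label{equ:inertia}
2n-\rho_j(S,X)\le i_+(Q_{f,T}).
\end{equation}

Take a system of at most $j$ arcs of signature $\beta_j(T)$, with distinct endpoints $e^{\imath\theta_l}$. Define $f_j(e^{\imath\theta}):=\pm\prod_l\sin\frac{\theta-\theta_l}{2}$, with the sign that makes $f_j$ negative on the arcs. This Laurent polynomial has degree at most $j$, and its only zeros in $\CC\setminus\{0\}$ are the endpoints. Hence $Q_{f_j,T}$ is nondegenerate. The eigenvalues off the circle contribute $n-u$ positive squares, since the form vanishes on the stable subspace. On the circle, one positive square comes from each positive eigenvalue outside the arcs and each negative eigenvalue inside. As there are $u$ positive eigenvalues in all,
\begin{equation}\label{equ:iplus}
i_+(Q_{f_j,T})=n-\beta_j(T).
\end{equation}

We claim that there is an eigenvalue $\zeta$ such that, for every $j$, the optimal arcs can be chosen to cover $\zeta$ but not $\bar\zeta$. Let $\nu(z)$ be the signature of the counterclockwise arc from $1$ to $z$. The signature of any arc is the increment of $\nu$ along it, and $\nu(\bar z)=\nu(z)$. Among the arcs that lead from a minimum of $\nu$ to a maximum, choose one, $\Gamma$, with the fewest eigenvalues. Let it begin just before its first eigenvalue $\zeta$. Then $\nu$ is minimal just before $\zeta$ and just after $\bar\zeta$. In particular $\bar\zeta\notin\Gamma$.

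Now take any optimal system. If one of its arcs covers $\bar\zeta$, let that arc begin just after $\bar\zeta$. If $\zeta$ is then uncovered, extend the first arc that $\Gamma$ meets backwards to just before $\zeta$. Should $\Gamma$ meet no arc, replace one of the arcs with $\Gamma$. None of these changes lowers the signature, which proves the claim.

Let $S_0$ be the one of the two matrices $\operatorname{Re}(\zeta)I\pm\operatorname{Im}(\zeta)J$ for which $\zeta$ is negative and $\bar\zeta$ is positive. Since $f_j(\zeta)<0<f_j(\bar\zeta)$, the forms $Q_{f_1,S},\ldots,Q_{f_n,S}$ are positive definite for $S=S_0$, and thus for all $S$ near $S_0$. For such $S$, \eqref{equ:inertia} and \eqref{equ:iplus} show that assignability implies \eqref{equ:main} for $j\le n$. The other inequalities follow because $\beta_j=\beta_n$ for $j\ge n$.

Finally, every list $\kappa_1\le\cdots\le\kappa_m$ with sum $2n$ occurs for such an $S$. Choose $S$ near $S_0$ with simple eigenvalues, let $v$ be a real cyclic vector, and take
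\[
X=[\,v\ \ S^{\kappa_1}v\ \ \cdots\ \ S^{\kappa_1+\cdots+\kappa_{m-1}}v\,].
\]
We have proved our main result.

\begin{theorem}\label{thm:main}
Let $T\in\Sp$ be tame with at least one unimodular eigenvalue.
\begin{enumerate}
\item[$(i)$] If $S\in\Sp$, the real pair $(S,X)$ is controllable and $\rho_j(S,X)\ge n+\beta_j(T)$ for all $j\ge1$, then $T$ is assignable to $(S,X)$.
\item[$(ii)$] There is a nonempty open set of matrices $S\in\Sp$, depending on $T$, for which these inequalities are necessary for assignability, whatever $X$ is.
\item[$(iii)$] $T$ is assignable to all controllable pairs $(S,X)$ with $S\in\Sp$ and controllability indices $\kappa_1,\ldots,\kappa_m$ if and only if
\[
\sum_{i=1}^m\min(j,\kappa_i)\ \ge\ n+\beta_j(T)\qquad\text{for all }j\ge1 .
\]
\end{enumerate}
\end{theorem}

If only the number of columns of $X$ is known, two different thresholds appear.

\begin{corollary}\label{cor:thresholds}
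Let $T$ be as in Theorem~\ref{thm:main}, and let $\pi$ be the number of pairs of equal neighbours in its sign word. Consider pairs $(S,X)$ with $S\in\Sp$ and $X\in\MM_{2n\times m}(\RR)$ of rank $m$. Then $T$ is assignable to all controllable pairs if and only if $m\ge n+1+\pi$. It is assignable to a dense set of pairs if and only if $m\ge n+\beta_1(T)$.
\end{corollary}

\begin{proof}
The smallest possible ranks of a controllable pair are $\rho_j=\min(m+j-1,2n)$. By Lemma~\ref{lem:words}, the maximum of $\beta_j-j$ is $u-a_1=\pi$. This gives the first statement. For $m>n$, the pairs with $\rho_2=2n$ are dense, and for them \eqref{equ:main} reduces to $m\ge n+\beta_1$. If $m<n+\beta_1$, Theorem~\ref{thm:main}\,$(ii)$ excludes an open set of pairs.
\end{proof}

\begin{example}
For strongly stable targets with $n=4$ we obtain the following values.
\[
\begin{array}{c|c|c|c|c}
\text{sign word}&(a_i)&\beta_1,\ldots,\beta_4&\text{least }m\text{, dense set}&\text{least }m\text{, all controllable pairs}\\\hline
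{+}{-}{+}{-}&(4)&1,2,3,4&5&5\\
{+}{-}{-}{+}&(3,1)&2,3,4,4&6&6\\
{+}{+}{-}{-}&(2,2)&2,4,4,4&6&7\\
{+}{+}{+}{-}&(2,1,1)&3,4,4,4&7&7\\
{+}{+}{+}{+}&(1,1,1,1)&4,4,4,4&8&8
\end{array}
\]
All five targets may have the same simple eigenvalues, so Theorem~\ref{thm:rosenbrock} does not distinguish them. For the word ${+}{+}{-}{-}{+}{+}\cdots$ of even length $n$, the two thresholds are $n+2$ and $3n/2+1$.
\end{example}

\begin{remark}
Suppose $\range(X)$ lies in a nondegenerate $S$-invariant subspace $V_1$. Every symplectic update then agrees with $S$ on $V_1^\perp$, and Theorems~\ref{thm:blocks} and~\ref{thm:main} apply to the restriction to $V_1$. This modifies a part of the spectrum and keeps all eigenvalues and Jordan chains in $V_1^\perp$. The case $\dim V_1=m=2$ is the real version of the setting of \cite{salt}.
\end{remark}

\section{Symplectic pencils and Hamiltonian matrices}\label{sec:pencils}

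A real pencil $A-\lambda B$ is \emph{symplectic} if $AJA^T=BJB^T$. As in \cite{salt}, we assume that $A$ and $B$ are nonsingular. Then $(A+XC^T)-\lambda B$ is symplectic if and only if $B^{-1}A+B^{-1}XC^T\in\Sp$. So Theorems~\ref{thm:blocks} and~\ref{thm:main} apply to such updates with the ranks $\rho_j(B^{-1}A,B^{-1}X)$.

Next, let $H$ be a real \emph{Hamiltonian} matrix, that is, $H^TJ+JH=0$. The Hamiltonian matrices $\hat H$ with $\range(\hat H-H)\subseteq\range(X)$ are exactly
\[
\hat H=H+XKX^TJ,\qquad K=K^T .
\]
They are the closed-loop matrices of the system $\dot x=Hx+Xv$, $y=X^TJx$ under the symmetric output feedback $v=Ky$.

Let $H_*$ be a real Hamiltonian target. Choose $\gamma>0$ outside the spectra of $H$ and $H_*$, and let $c(H):=(\gamma I+H)(\gamma I-H)^{-1}$. This Cayley transform maps the Hamiltonian matrices without the eigenvalue $\gamma$ bijectively onto the symplectic matrices without the eigenvalue $-1$. It respects symplectic similarity and generalized eigenspaces, and
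\[
c(\hat H)-c(H)=2\gamma(\gamma I-H)^{-1}(\hat H-H)(\gamma I-\hat H)^{-1}.
\]
Hence some $\hat H$ is symplectically similar to $H_*$ if and only if $c(H_*)$ is assignable to the pair $(c(H),(\gamma I-H)^{-1}X)$. This pair has the same ranks $\rho_j$ as $(H,X)$, because the polynomials $(\gamma+z)^l(\gamma-z)^{j-1-l}$ with $0\le l<j$ span $\RR[z]_{<j}$. Define tameness and $\beta_j$ for Hamiltonian matrices with $\imath\RR\cup\{\infty\}$ in place of the unit circle. Theorem~\ref{thm:main} then takes the following form.

\begin{theorem}
Let $H_*$ be a tame real Hamiltonian $2n\times2n$ matrix with at least one imaginary eigenvalue. Let $H$ be real Hamiltonian and let the real pair $(H,X)$ be controllable. If $\rho_j(H,X)\ge n+\beta_j(H_*)$ for all $j\ge1$, then $H+XKX^TJ$ is symplectically similar to $H_*$ for some real symmetric $K$. For every list of controllability indices that violates one of these inequalities, there is a pair $(H,X)$ with these indices for which no such $K$ exists.
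\end{theorem}

\section{Summary}

For a tame real symplectic target with at least one unimodular eigenvalue, we determined the controllability indices that guarantee assignability by a structure-preserving update $S+XC^T$. The condition has the form of Rosenbrock's inequalities. It is shifted by $n$, and the lengths of alternating sequences of Krein signs take the place of the degrees of the invariant polynomials. For an individual pair outside the open set of Theorem~\ref{thm:main}\,$(ii)$ we have shown only sufficiency, and the same holds for the more general targets of Theorem~\ref{thm:blocks}. The proofs give no bound on the norm of the update.

\end{document}
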